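# On Sum-Capacity-Achieving Alphabets for the Gaussian Interference Channel with One Oblivious Receiver in Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete inputs are known to approach the capacity of the symmetric two-user Gaussian Interference Channel with one Oblivious Receiver (G-IC-OR), in which one decoder does not have the interfering codebook. This work asks whether some finite constellation attains the sum-capacity exactly and, if not, how fast the gap closes as points are added. Only average power is constrained, and time sharing is allowed.

For all $\mathsf{INR}>\mathsf{SNR}$, we show that an optimal input of the non-oblivious user is discrete in every time-sharing slot in which the other user is active. We obtain more when $\mathsf{INR}\ge K\,\mathsf{SNR}(1+\mathsf{SNR})$, where $K$ depends only on a lower bound on $\mathsf{SNR}$. There the optimal alphabet of the oblivious user is finite. That of the non-oblivious user is infinite, and its points are asymptotically in geometric progression. In this regime, for fixed channel gains, the best $N$-point alphabets miss the sum-capacity by $\exp(-\exp(\Theta(N)))$.

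## I. Introduction

A receiver that lacks an interferer's codebook cannot decode the interfering message. It may still recognize the interfering symbols one at a time, provided that they come from a sparse alphabet. Dytso, Tuninetti and Devroye [1] exploited this on the G-IC-OR. They gave the non-oblivious user an $N$-point Pulse Amplitude Modulation (PAM) input, gave the oblivious user a Gaussian input, and tuned $N$ to the channel.

We ask what happens when both inputs are optimized exactly. Since the oblivious receiver must tell the points apart, one might expect a best finite $N$. We show that in sufficiently strong interference there is none, and that it is the *other* user whose optimal alphabet is finite.

### A. Past Work

The model of an unknown codebook is due to [3] and was developed in [4]. For the G-IC-OR in strong interference, [1] comes within $O(\log\log\mathsf{SNR})$ of the classical sum-capacity. The sequel [2] obtains a gap of $3.34$ bits per user for the whole symmetric region, and leaves the optimal input distributions undetermined. Related approximations, with interference treated as noise at both receivers, appear in [5], [6]. Gap results do not determine the supports of the optimizers.

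Abbe and Zheng [7] used Hermite perturbations to show that Gaussian inputs can be suboptimal when interference is treated as noise. Our starting point is also a second variation, in the multiplicative form of [8], but we take it at an unknown optimizer.

Discreteness proofs for single-user channels go back to Smith [9]. Das [10] and Fahs and Abou-Faycal [11] showed that heavy noise tails force the optimal support to be bounded. We use these ideas for the oblivious user, after proving that the optimized interference has such tails.

On the point-to-point Gaussian channel, the gap of the best $N$-point input is $\exp(-\Theta(N))$ [12], [13]. Under an input entropy constraint, a discrete Gaussian is optimal in the high-SNR limit [14].

### B. Contributions and Paper Outline

Section II describes the channel and its sum-capacity formula. The contributions follow.

1. In Section III we prove our main tool. It bounds the logarithmic slope of the interference-plus-noise density near the support of an optimal input.
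2. In Section IV we show that, for all $\mathsf{INR}>\mathsf{SNR}$, the non-oblivious user's optimal input is discrete whenever the other user is active.
3. In Section V we assume $\mathsf{SNR}\ge \mathsf S_0$ and $\mathsf{INR}\ge K(\mathsf S_0)\,\mathsf{SNR}(1+\mathsf{SNR})$. We show that one optimal alphabet is finite and the other is asymptotically geometric.
4. In Section VI we show, in the same regime, that the loss of $N$-point alphabets is doubly exponentially small in $N$, with a matching converse.

### C. Notation

Rates are in nats. We write $\mathsf S=\mathsf{SNR}$, $\mathsf I=\mathsf{INR}$ and $g(x)=\frac12\ln(1+x)$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the channel and on the optimizer being studied.

We use the following standard facts. Let $V=W+Z$, where $Z\sim\mathcal N(0,1/\gamma)$ is independent of $W$ and $\|W\|<\infty$. Let $p=e^{-\ell}$ be the density of $V$. Then
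$$\ell'(v)=\gamma\,(v-\mathbb E[W|V=v]),\qquad \ell''(v)=\gamma-\gamma^2\operatorname{Var}(W|V=v)\le\gamma. \tag{1}$$
By [15, Prop. 2], $|\ell'(v)|\le\gamma(3|v|+4\mathbb E|W|)$. Hence, for square-integrable $W'$,
$$|\ell'(v)|+\mathbb E|\ell(v+W')-\ell(v)|\le C(1+|v|),\qquad |\ell(v)|\le C(1+v^2). \tag{2}$$
If $W'$ is also independent of $Z$, then by [15, Cor. 4],
$$|h(W+Z)-h(W'+Z)|\le C\|W-W'\|. \tag{3}$$
These constants depend only on $\gamma$ and on bounds on the second moments. Also, $h(W+Z)$ is continuous under weak convergence of $W$ with bounded second moments [16]. Finally, if a density $q$ has a finite second moment and $D(q\|p)<\infty$, then $D((1-\epsilon)p+\epsilon q\|p)=o(\epsilon)$, so
$$h((1-\epsilon)p+\epsilon q)=h(p)+\epsilon\Big(\int q\ell-h(p)\Big)+o(\epsilon). \tag{4}$$

## II. Channel Model

The symmetric G-IC-OR is
$$Y_1=\sqrt{\mathsf S}X_1+\sqrt{\mathsf I}X_2+Z_1,\qquad Y_2=\sqrt{\mathsf I}X_1+\sqrt{\mathsf S}X_2+Z_2,$$
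with standard Gaussian noises. Codes are as in [1]. Receiver 1 knows both codebooks and receiver 2 knows only its own. Averaged over the message and the random codebook, the symbols of user 1 are conditionally i.i.d. given a time-sharing sequence. Each user has unit power, averaged also over time sharing. Throughout, $\mathsf I>\mathsf S>0$.

A *pair* consists of independent $X_1,X_2$ with finite energies $\mathcal E_i=\mathbb EX_i^2$. For a pair, put
$$A=I(X_1;Y_1|X_2),\qquad B=I(X_2;Y_2),\qquad M=I(X_1,X_2;Y_1).$$
These are at most $g(\mathsf S\mathcal E_1)$, $g(\mathsf S\mathcal E_2)$ and $g(\mathsf S\mathcal E_1+\mathsf I\mathcal E_2)$, respectively. An *input* time-shares among finitely many pairs, called *slots*, each of positive probability. Bars denote averages over slots.

The next formula combines the bounds of [2] with Sato's argument [17].

**Proposition 1.** *The sum-capacity is*
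$$C_{\rm sum}=\max_{\bar{\mathcal E}_1,\bar{\mathcal E}_2\le1}\min(\bar A+\bar B,\ \bar M). \tag{5}$$
*There are $b\in(0,1]$ and $\mu_1,\mu_2\ge0$ such that every slot of every optimal input (every maximizer in (5)) maximizes, over all pairs,*
$$\mathcal L_b=b(A+B)+(1-b)M-\mu_1\mathcal E_1-\mu_2\mathcal E_2.$$

*Proof.* The region $R_1\le\bar A$, $R_2\le\bar B$, $R_1+R_2\le\bar M$ is achievable [2, Prop. 3 with $U_2=X_2$]. The first two inequalities hold for the input induced by any reliable code [2, Thm. 2]. After decoding its own message, receiver 1 can simulate $Y_2^n$ and decode the other message. Fano's inequality then gives the third inequality for the same input.

By Carathéodory's theorem, five slots suffice. Along a maximizing sequence, a slot whose probability $w$ tends to zero contributes at most $O(w\ln(1/w))$ to the rates. The other slots have bounded energies, so we may pass to weak limits. Thus the maximum is attained.

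The attainable vectors $(\bar A+\bar B,\bar M,\bar{\mathcal E}_1,\bar{\mathcal E}_2)$ form a convex set, and the power constraints are strictly feasible. Lagrange duality gives the multipliers, with $b\in[0,1]$ and $C_{\rm sum}=\max\mathcal L_b+\mu_1+\mu_2$.

Suppose $b=0$. Testing with a unit-power Gaussian pair gives $C_{\rm sum}\ge g(\mathsf S+\mathsf I)$, so an optimal input has $\bar A+\bar B\ge\bar M=g(\mathsf S+\mathsf I)$. It therefore uses full power, and in each slot the means vanish and $Y_1$ is Gaussian. By Cramér's theorem $X_1$ and $X_2$ are Gaussian, so
$$M-A-B=g\Big(\frac{\mathsf I\mathcal E_2}{1+\mathsf S\mathcal E_1}\Big)-g\Big(\frac{\mathsf S\mathcal E_2}{1+\mathsf I\mathcal E_1}\Big).$$
This has a positive average, a contradiction. ∎

For a pair, write $X=X_1$, with law $P$ and support $\Sigma$. Put $T_2=\sqrt{\mathsf S/\mathsf I}\,X_2$. Independently of the pair and of each other, take $N_0\sim\mathcal N(0,1/\mathsf I)$ and $T_1\sim\mathcal N(0,1/\mathsf S-1/\mathsf I)$. Define
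$$N_1=N_0+T_1,\qquad N_2=N_0+T_2,\qquad N_3=N_1+\sqrt{\mathsf I/\mathsf S}\,X_2,\qquad V_j=X+N_j.$$
Let $k_j$ be the density of $N_j$, and $p_j=e^{-\ell_j}$ that of $V_j$. Then
$$\mathcal L_b=b\,[h(V_1)+h(V_2)-h(V_0)]+(1-b)h(V_3)-h(N_1)-\mu_1\mathcal E_1-\mu_2\mathcal E_2. \tag{6}$$

## III. Main Tool

The only output entropy with a negative sign in (6) belongs to $V_0$, the least noisy observation of $X$. This restricts the maximizers severely. In this section we fix a maximizer of $\mathcal L_b$, with $b>0$ and $X_2$ not constant.

**Lemma 2.** *Let $G$ be a finite linear combination of the functions $G_x=k_0(\cdot-x)/p_0$, $x\in\Sigma$. Then*
$$b\,\mathbb E\operatorname{Var}(G(V_0)|V_2)\le\|\mathbb E[G(V_0)|V_1]\|^2. \tag{7}$$

*Proof.* Let $u$ be bounded with $\mathbb Eu(X)=0$, and replace $P$ by $(1+\epsilon u)P$. The second derivative of $h(V_j)$ at $\epsilon=0$ is $-Q_j$, where $Q_j=\|\mathbb E[u(X)|V_j]\|^2$. Optimality gives
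$$b(Q_0-Q_1-Q_2)\le(1-b)Q_3\le(1-b)Q_1.$$
This is (7) for $G(V_0)=\mathbb E[u(X)|V_0]$. Adding a constant to $u$ leaves the left side of (7) unchanged and cannot decrease the right side. So all bounded $u$ are allowed.

Normalized indicators of intervals shrinking to $x\in\Sigma$ yield $G_x$ in the limit. The convergence holds in $L^2(p_0)$ by dominated convergence, since $p_0(v)\ge c\,k_0(|v|+C)$. The same applies to linear combinations. ∎

**Theorem 3.** *For every $s>0$, the function $\ell_0'$ is bounded on $\Sigma+[-s,s]$.*

*Proof.* Suppose not. By reflection, assume that $\ell_0'(v_n)\to+\infty$, where $|v_n-x_n|\le s$ and $x_n\in\Sigma$. Let $U_n$, independent of $T_1$ and $T_2$, have density
$$f_n(u)=\frac{k_0(u)^2}{p_0(x_n+u)\,\|G_{x_n}(V_0)\|^2}.$$
By (1), $(\ln f_n)''\le-\mathsf I$, which implies $\operatorname{Var}U_n\le1/\mathsf I$ [18]. Concavity also gives $(\ln f_n)'(-s)\to\infty$, so $\mathbb P[U_n<-s-1]\to0$. Along a subsequence, one of the following holds:

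- (i) $U_n\to+\infty$ in probability;
- (ii) $U_n$ converges in law, and the support of the limit has a least point $\alpha$.

Fix $d>0$. Let $\Omega=\mathbb R$ in case (i), and $\Omega=(-\infty,\alpha+d/2)$ in case (ii). Then $\theta_d=\liminf_n\mathbb P[U_n\in\Omega]$ is positive, and it tends to $1$ as $d\to\infty$.

For each $t\le-d$, we claim that
$$R_n(t):=\frac{p_0(x_n+U_n+t)}{p_0(x_n+U_n)}=\frac{f_n(U_n)}{f_n(U_n+t)}\,e^{-\mathsf I(2tU_n+t^2)}$$
tends to infinity in probability on $\{U_n\in\Omega\}$. Indeed,
$$\mathbb E\Big[\frac{f_n(U_n+t)}{f_n(U_n)};\,U_n\in\Omega\Big]=\mathbb P[U_n\in\Omega+t].$$
In case (i), this is at most $1$ and the exponential factor diverges. In case (ii), it tends to $0$ and $U_n$ is tight.

Fix $j\in\{1,2\}$ and let $\mathcal T=\{t:\mathbb P[T_j\ge t+d]>0\}$. If $T_j'$ is an independent copy of $T_j$, then
$$\frac{p_j(x_n+U_n+T_j)}{p_0(x_n+U_n)}=\mathbb E[R_n(T_j-T_j')\mid U_n,T_j]. \tag{8}$$
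Truncate $R_n$ at an arbitrary level and apply dominated convergence. This shows that (8) tends to infinity in probability on $\{U_n\in\Omega,\ T_j\in\mathcal T\}$.

For $\Lambda>0$, let $E=\{p_j(V_j)\ge\Lambda p_0(V_0)\}$. Bayes' rule gives $\mathbb P[E|V_j]\le1/\Lambda$. Put $H_n=G_{x_n}(V_0)/\|G_{x_n}(V_0)\|$. By the conditional Cauchy–Schwarz inequality,
$$\|\mathbb E[H_n|V_j]\|\le\Lambda^{-1/2}+\|H_n1_{E^c}\|.$$
The square of the last term is exactly the probability that (8) is less than $\Lambda$. Since $\Lambda$ is arbitrary,
$$\limsup_n\|\mathbb E[H_n|V_j]\|^2\le1-\theta_d\,\mathbb P[T_j\in\mathcal T].$$

For $j=1$ we have $\mathcal T=\mathbb R$, and letting $d\to\infty$ shows that the limit is $0$. For $j=2$ the bound is below $1$ when $d$ is small, because $T_2$ is not constant. This contradicts (7), which reads $b(1-\|\mathbb E[H_n|V_2]\|^2)\le\|\mathbb E[H_n|V_1]\|^2$. ∎

As a consequence, there is a constant $D$ such that
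$$P([x-D,x+D])\ge c\,p_0(x)\qquad\text{for all }x\in\Sigma. \tag{9}$$
To see this, use Theorem 3 and the mean value theorem to find $v\in[x,x+1]$ with $|\ell_0'(v)|+|\ell_0''(v)|\le C$. By (1) and Chebyshev's inequality, $\mathbb P[|X-x|\le D\mid V_0=v]\ge\frac12$ for a suitable $D$. Hence $k_0(0)P([x-D,x+D])\ge p_0(v)/2\ge c\,p_0(x)$.

## IV. Discrete Inputs Are Necessary in Strong Interference

**Theorem 4.** *Let $\mathsf I>\mathsf S>0$, and consider a slot of an optimal input in which $X_2$ is not constant. Then $X_1$ is discrete, and $\sup_x|\Sigma\cap[x,x+1]|<\infty$.*

*Proof.* Otherwise there are $x_n\in\Sigma$ such that $[x_n,x_n+1/n]$ contains $n$ points of $\Sigma$. Put $q_n(u)=p_0(x_n+u)/p_0(x_n)$. By Theorem 3, $q_n$ is bounded on compact sets, uniformly in $n$. By (9),
$$q_n(u)\ge c\,k_0(|u|+D)\ge c\,\omega(u),\qquad \omega(u):=e^{-3\mathsf Iu^2/4}.$$

Let $\phi$ be a linear combination of the functions $k_0(\cdot+x_n-y)$, $y\in\Sigma$, and put $\Gamma=\phi/q_n$. Apply (7) to $G=\Gamma(\cdot-x_n)$ and divide by $p_0(x_n)$. If $\tau$ is the density of $T_1$, the right side becomes $\int(\phi*\tau)^2/(q_n*\tau)$.

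With $H(v)=\mathbb E[G(V_0)|V_2=x_n+v]$, the left side becomes
$$b\,\mathbb E\int(\Gamma(v-T_2)-H(v))^2q_n(v-T_2)\,dv.$$
Average this over two independent copies of $T_2$, and let $\Delta$ be their difference. The left side is then at least
$$\frac b4\,\mathbb E\int(\Gamma(u)-\Gamma(u+\Delta))^2\min(q_n(u),q_n(u+\Delta))\,du.$$

Choose $0<t_0<t_1$ with $\mathbb P[t_0<\Delta<t_1]>0$. Restrict to this event and to $u\in[0,t_0]$, and use $(x-y)^2\ge x^2/2-y^2$. With $C$ independent of $n$ and $\phi$, we obtain
$$\int_0^{t_0}\phi^2\le C\int_{t_0}^{t_0+t_1}\phi^2+C\int\frac{(\phi*\tau)^2}{\omega*\tau}. \tag{10}$$

All three terms are continuous on $L^2(du/\omega)$, the last by Cauchy–Schwarz. Divided differences over the $n$ clustered points converge in that space to multiples of the derivatives of $k_0$. So (10) holds for every polynomial multiple of $k_0$. These functions are dense, because $k_0^2/\omega$ is a Gaussian weight. Thus (10) holds on the whole space.

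Now take $\phi=\epsilon^{-1/2}1_{[0,\epsilon]}$ with $\epsilon<t_0$. The left side is $1$ and the right side is $O(\epsilon)$, a contradiction. ∎

If every slot has a constant user, then $\bar A+\bar B\le g(2\mathsf S)$. So both users are active in some slot whenever time division is suboptimal. By [1], this is the case at high SNR for $\mathsf I=\mathsf S^\alpha$ with any $\alpha>1$.

## V. The Optimal Alphabets in Very Strong Interference

We first remove the constraint involving $M$ and estimate the multipliers. Write $\mathcal L=\mathcal L_1$ and $\mathcal L^*=\max\mathcal L$.

**Lemma 5.** *For every $\mathsf S_0>0$ there is $K$ with the following property. If*
$$\mathsf S\ge\mathsf S_0,\qquad\mathsf I\ge K\,\mathsf S(1+\mathsf S), \tag{11}$$
*then Proposition 1 holds with $b=1$, $\mu_1,\mu_2>0$ and $C_{\rm sum}=\mathcal L^*+\mu_1+\mu_2$. No slot of an optimal input has constant $X_2$. The numbers $\eta=2\mu_1/\mathsf S$ and $\nu=\mu_2\mathsf I/\mathsf S$ satisfy*
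$$\eta<1,\qquad \mathsf I\ge4\mathsf S,\qquad\nu>2\mathsf S,\qquad4\mu_1+\mathsf I\eta^2/2<\nu. \tag{12}$$
*Moreover, $\eta(1+\mathsf S)\to1$ as $\mathsf I/(\mathsf S(1+\mathsf S))\to\infty$, uniformly in $\mathsf S\ge\mathsf S_0$.*

*Proof.* Let $F(\mathcal E_1,\mathcal E_2)$ be the maximum of $\bar A+\bar B$ with the indicated average powers allowed. It is concave and nondecreasing, and is attained as in Proposition 1. Let $(\mu_1,\mu_2)$ be a supergradient at $(1,1)$. Then $F(1,1)=\mathcal L^*+\mu_1+\mu_2$, and every slot of an input attaining $F(1,1)$ maximizes $\mathcal L$.

It suffices to argue along sequences with $\mathsf I/(1+\mathsf S)^2\to\infty$ and $\mathsf S/(1+\mathsf S)\to\vartheta\in(0,1]$.

*The multipliers.* Fix $\mathcal E_1,\mathcal E_2>0$, and choose $d$ with $d^2(1+\mathsf S)\to0$ and $d^2\mathsf I/(1+\mathsf S)\to\infty$. Take $X_2\sim\mathcal N(0,\mathcal E_2)$. Obtain $X_1$ by rounding $X_G\sim\mathcal N(0,\mathcal E_1)$ toward zero to a multiple of $d$.

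The usual linear estimate of $X_G$ from $\sqrt{\mathsf S}X_1+Z_1$ has $L^2$ error at most $\sqrt{\mathcal E_1/(1+\mathsf S\mathcal E_1)}+d$. Hence $A\ge g(\mathsf S\mathcal E_1)-o(1)$. Also $B\ge g(\mathsf S\mathcal E_2)-H(X_1|Y_2)$. The last term is at most the entropy of the integer nearest to $N_2/d$, which tends to zero. Therefore
$$F(\mathcal E_1,\mathcal E_2)=g(\mathsf S\mathcal E_1)+g(\mathsf S\mathcal E_2)-o(1).$$

The function $g(\mathsf S\mathcal E)-g(\mathsf S)$ converges to $\frac12\ln(1+\vartheta(\mathcal E-1))$, so $\mu_i\to\vartheta/2$. Thus $\eta\sim1/(1+\mathsf S)$ and $\nu\sim\mathsf I/(2(1+\mathsf S))$. In particular $\nu/\mathsf S\to\infty$ and $\mathsf I\eta^2/2\sim\nu/(1+\mathsf S)$, which gives (12).

We have $\mathcal L\le\sum_i[g(\mathsf S\mathcal E_i)-\mu_i\mathcal E_i]$, and the limit function above is strictly concave. So every maximizer of $\mathcal L$ has $\mathcal E_i\to1$ and $B=g(\mathsf S)+o(1)$. In particular, $X_2$ is not constant.

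*The third constraint.* For such a maximizer, let $f(\gamma)=I(X_2;Y)$ with $Y=\sqrt\gamma X_2+Z$ and $Z$ standard Gaussian. Then $B\le f(\mathsf S)$ and $f(\gamma)\le g(\gamma)+o(1)$. By [19], $f''=-\frac12\mathbb E[\operatorname{Var}(X_2|Y)^2]$. Since $\gamma\operatorname{Var}(X_2|Y)\le\mathbb E[Z^2|Y]$, we get $f''\ge-3/(2\gamma^2)$. With $\delta=\vartheta/24$,
$$f((1+\delta)\mathsf S)-f(\mathsf S)\ge f(\mathsf S)-f((1-\delta)\mathsf S)-6\delta^2\ge\delta\vartheta/4-o(1).$$

Adding independent $\mathcal N(0,1/(2\mathsf S))$ noise to $Y_1/\sqrt{\mathsf I}$ and using the Gaussian entropy bound gives
$$I(X_2;Y_1)\ge f(2\mathsf S)-g\big(2\mathsf S(1+\mathsf S\mathcal E_1)/\mathsf I\big)=f(2\mathsf S)-o(1).$$
So $M-A-B=I(X_2;Y_1)-B$ is eventually positive. Hence $C_{\rm sum}=F(1,1)$, and every optimal input attains $F(1,1)$. ∎

From now on the channel is fixed and satisfies (11), and $\mu=\mu_1$. The next lemma measures the gain from adding one distant point to the alphabet of $X_1$.

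**Lemma 6.** *Consider a pair with $\mathcal L\ge\mathcal L^*-1$ in which $X_2$ maximizes $\mathcal L$ for the given $X_1$.*

*(a) The function $\Phi(t)=\mathbb E\ell_2(t+V_0)-\nu t^2$ is constant on the support of $T_2$.*

*(b) There is $C$, independent of the pair, such that whenever $p_1(v)\le\epsilon<1$,*
$$\mathcal L^*-\mathcal L\ge\epsilon\,\big[\ln(1/\epsilon)-\mu v^2-C(1+|v|)\big]. \tag{13}$$

*Proof.* The energies of such pairs are uniformly bounded, so all constants below are uniform.

The law of $T_2$ maximizes $h(V_0+T_2)-\nu\mathbb ET_2^2$. Mixing in a point mass and using (4) gives $\Phi(t)\le\mathbb E\Phi(T_2)$ for all $t$. Continuity then gives equality on the support, which proves (a).

By (2), $\ell_2(t)\ge\nu t^2-C(1+|t|)$ on that support. Since $p_0\ge c$ on $[-1,1]$, we also have $\mathbb P[|T_2-t|\le1]\le Cp_2(t)$. Summing over unit intervals and using (12) gives $\mathbb P[|T_2|\ge t]\le Ce^{-2\mathsf St^2}$. Therefore
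$$k_2(u)\le k_0(u/2)+k_0(0)\,\mathbb P[|T_2|\ge|u|/2]\le Ck_1(u),$$
and so $p_2\le Cp_1$.

Let $\Theta$ be an independent Bernoulli($\epsilon$) variable, and replace $X$ by $v$ when $\Theta=1$. Marking the new quantities with primes, we have
$$h(V_j')=(1-\epsilon)h(V_j)+\epsilon h(N_j)+I(\Theta;V_j').$$
Since $I(\Theta;V_0')\le H(\Theta)$, it follows that
$$\mathcal L'-\mathcal L\ge H(\Theta)-H(\Theta|V_1')-H(\Theta|V_2')-\epsilon\mu v^2-C\epsilon.$$
For $j=1,2$, the event $\Theta=0$ contributes at most $\epsilon$ to $H(\Theta|V_j')$, by $\ln(1+x)\le x$. Thus
$$H(\Theta|V_j')\le\epsilon+\epsilon\,\mathbb E\ln\Big(1+\frac{p_j(v+N_j)}{\epsilon\,k_j(N_j)}\Big)\le C\epsilon(1+|v|).$$
The last step uses $p_j(v)\le C\epsilon$, together with (2) for both $p_j$ and $k_j$. As $H(\Theta)\ge\epsilon\ln(1/\epsilon)$ and $\mathcal L'\le\mathcal L^*$, (13) follows. ∎

We can now describe both alphabets. Put $\rho=1/(1-\eta)>1$.

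**Theorem 7.** *Assume (11). In every slot of every optimal input:*

*(a) $X_2$ takes finitely many values.*

*(b) $X_1$ is discrete and has infinitely many positive mass points $x_1<x_2<\cdots$. For some integer $m\ge0$,*
$$\frac{x_{n+1}}{x_n}\to r,\qquad\text{where } r>1\text{ solves } r^m(r+1)=2\rho. \tag{14}$$
*The same holds for $-X_1$. The integer $m$ may depend on the slot and on the sign.*

*Proof.* Theorem 4 and (9) apply, by Lemma 5. By reflection it suffices to study the positive half-line. The points $v,a$ and indices $n$ below are sufficiently large.

*Step 1: an envelope of parabolas.* Let $\psi_j(x)=\mathbb E\ell_j(x+N_j)$. As in Lemma 6(a), every point of $\Sigma$ is a global maximizer of
$$\Psi(x)=\psi_1(x)+\psi_2(x)-\psi_0(x)-\mu x^2.$$
Here $\psi_j(x)-h(N_j)=D(k_j(\cdot-x)\|p_j)$, so data processing gives $\psi_2-\psi_0\le C$. With (2), this yields
$$\ell_1(x)\ge\mu x^2-C(1+|x|),\qquad -\ln P(\{x\})\ge\mu x^2-C(1+|x|)\qquad(x\in\Sigma). \tag{15}$$
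In the other direction, (13) with $\epsilon=p_1(v)$ gives $\ell_1(v)\le\mu v^2+Cv$.

For $x\in\Sigma$ define
$$\pi_x(v)=-\ln P(\{x\})+\tfrac{\mathsf S}2(v-x)^2-\mu v^2,$$
so that $e^{\mu v^2-\ell_1(v)}=k_1(0)\sum_xe^{-\pi_x(v)}$. With $\beta=\mathsf S/2-\mu>0$,
$$\pi_x(v)-\pi_x(a)=\beta(v-a)(v+a-2\rho x). \tag{16}$$
Let $z(v)$ be an atom minimizing $\pi_x(v)$. By (16), $z$ is nondecreasing.

Atoms outside $[0,2v]$ contribute at most $e^{-\beta v^2}$ to the sum, and there are $O(v)$ atoms inside. The two bounds on $\ell_1$ therefore give
$$\pi_{z(v)}(v)\le Cv,\qquad\pi_x(a)\ge-Ca\quad(x,a\in\Sigma). \tag{17}$$
Combining (16) and (17),
$$(v-a)\,(v+a-2\rho z(v))\le C\max(v,a)\qquad(a\in\Sigma). \tag{18}$$
By (17), $z(v)=O(v)$. Then (15) and (17) give $\mu z(v)^2+\frac{\mathsf S}2(v-z(v))^2\le\mu v^2+Cv$, and hence
$$\frac{1-\eta}{1+\eta}-o(1)\le\frac{z(v)}v\le1+o(1). \tag{19}$$
In particular, $\Sigma$ is unbounded.

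*Step 2: proof of (a).* For large $t$, the atom $z=z((1+\eta)t)$ satisfies $|z-t|\le(\eta+o(1))t$ by (19). By (17), $-\ln P(\{z\})\le4\mu t^2+Ct$. Hence
$$\ell_0(t)\le(4\mu+\mathsf I\eta^2/2+o(1))\,t^2.$$
The same holds as $t\to-\infty$. Jensen's inequality and (2) give $\ell_2(t)\le\ell_0(t)+O(|t|)$. So (12) implies that $\Phi(t)\to-\infty$ as $|t|\to\infty$.

The function $\Phi$ is real analytic, being a quadratic plus a Gaussian convolution of a function of quadratic growth. Its level sets are therefore finite, and Lemma 6(a) proves (a).

*Step 3: large gaps.* Let $z=z(v)$ and $\theta=\mathsf S/(4\mathsf I)$. Suppose that $z+d\in\Sigma$ with $2D\le d\le\theta(v-z)$. By (9) and Theorem 4, some atom $y$ within $D$ of $z+d$ has $P(\{y\})\ge cP(\{z\})e^{-\mathsf Id^2/2}$. Since $d/2\le y-z\le v-z$,
$$0\le\pi_y(v)-\pi_z(v)\le C+\frac{\mathsf Id^2}2-\frac{\mathsf Sd(v-z)}4\le C-\frac{\mathsf Id^2}2.$$
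So there is a constant $d_0$ such that $[z+d_0,\,z+\theta(v-z)]$ contains no atom.

Put $\delta=\theta(\rho-1)/(2(\rho+1))$. Call a positive atom $y$ an *end* if $(y,(1+\delta)y]$ contains no atom. Call $v$ *regular* if $\rho z(v)\le(1+\rho)v/2$.

For regular $v$ we have $\theta(v-z)\ge2\delta z$. So the last atom in $[z(v),z(v)+d_0]$ is an end, which we denote by $e(v)$. It is the first end at or after $z(v)$, so $e$ is nondecreasing.

For an atom $a$, put $a^\pm=a\pm\kappa\sqrt a$, with $\kappa$ a large constant. By (18),
$$\rho z(a^-)\le a-\sqrt a,\qquad\rho z(a^+)\ge a+\sqrt a.$$
Thus $a^-$ is regular and $z(a^+)>e(a^-)$. For atoms $a<a'$, it follows that
$$a^+\le(a')^-\quad\Longrightarrow\quad e(a^-)<e((a')^-). \tag{20}$$

*Step 4: a recursion for the ends.* By (19) and (20) there are infinitely many ends $y_1<y_2<\cdots$. Let $a_n$ be the first atom after $y_{n-1}$, so that $(1+\delta)y_{n-1}<a_n\le y_n$. Every large atom lies in some $[a_n,y_n]$.

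Define $j(n)$ by $e(y_n^-)=y_{j(n)}$. Then $j(n)<n$, and $j$ is strictly increasing by (20). So $n-j(n)$ is a nonincreasing sequence of positive integers. Eventually $j(n)=n-m-1$ for a fixed $m\ge0$.

Applying (20) to $y_{n-1}<a_n$ gives $y_{j(n)-1}<e(a_n^-)\le y_{j(n)}$. Hence $e(a_n^-)=e(y_n^-)$, and (20) forces
$$y_n-a_n=O(\sqrt{y_n}). \tag{21}$$

We now apply (18) twice. With $(v,a)=(y_n^-,y_{n-1})$ it gives
$$2\rho y_{j(n)}\ge y_n+y_{n-1}-O(\sqrt{y_n}).$$
With $(v,a)=(y_{n-1}^+,y_n)$ it gives $2\rho z(v)\le y_n+y_{n-1}+O(\sqrt{y_n})$. For this $v$ we have $z(v)>y_{j(n)-1}$, so $z(v)\ge a_{j(n)}=y_{j(n)}-O(\sqrt{y_n})$. Therefore
$$y_n+y_{n-1}=2\rho\,y_{n-m-1}+O(\sqrt{y_n}). \tag{22}$$

By (22), consecutive ratios are bounded. Any subsequential limit $w_k=\lim y_{n+k}/y_n$, $k\ge0$, is a positive solution of $w_{k+m+1}+w_{k+m}=2\rho w_k$.

The equation $\zeta^m(\zeta+1)=2\rho$ has one positive root $r$, which is simple. Every other root has $|\zeta|>r$, because $|\zeta+1|<|\zeta|+1$. By Pringsheim's theorem, the proper rational function $\sum_kw_kt^k$ has a positive pole on its circle of convergence. That pole must be $1/r$, and any other pole would lie inside the circle. So there is no other pole, and $w_k=r^k$. Hence $y_{n+1}/y_n\to r$.

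*Step 5: $a_n=y_n$.* By (22), there is $c_1\in(0,(\rho-1)/4)$ with
$$\rho y_{j(n)}\le(1-2c_1)y_n,\qquad\rho y_{j(n)+1}\ge(1+2c_1)y_n.$$
Consequently, no $v\in[a_n-\sqrt{y_n},\,y_n+\sqrt{y_n}]$ satisfies $|\rho z(v)-y_n|\le c_1y_n$. Such a $v$ would be regular, and $e(v)$ would lie strictly between two consecutive ends.

For $a\in\{a_n,y_n\}$ and a constant $s_0$, (18) gives $\rho z(a-s_0)\le a+Ca/s_0$ and $\rho z(a+s_0)\ge a-Ca/s_0$. Fix $s_0$ with $C/s_0<c_1/2$. The excluded range improves these bounds to
$$\rho z(a-s_0)<(1-c_1)y_n,\qquad\rho z(a+s_0)>(1+c_1)y_n. \tag{23}$$
Since $z$ is nondecreasing, $y_n-a_n<2s_0$.

For fixed $s>s_0$, use (16), (17) and (23) with $x=z(y_n\pm s_0)$. They give
$$\ell_1(y_n\pm s)-\mu(y_n\pm s)^2\le(C-\beta c_1(s-s_0))\,y_n,$$
where $C$ does not depend on $s$. By (15), a sufficiently large fixed $s$ yields
$$\ell_1(y_n+s)+\ell_1(y_n-s)-2\ell_1(y_n)\le-y_n.$$
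So the nonnegative function $\mathsf S-\ell_1''$ has integral at least $y_n/s$ over $[y_n-s,y_n+s]$. Convolving with $k_1$ shows that $\psi_1''\le\mathsf S-cy_n$ on $[a_n,y_n]$.

The other terms of $\Psi$ cannot offset this curvature. By (1), $\psi_2(x)-\mathsf Ix^2/2$ is concave. Also, uniformly on $[a_n,y_n]$,
$$\psi_0''(x)=\int\ell_0'(u)\,k_0'(x-u)\,du=o(y_n).$$
Indeed, Theorem 3 bounds the contribution of any fixed window around $y_n$. By (2), the rest is an arbitrarily small multiple of $y_n$ once the window is wide enough.

Thus $\Psi$ is strictly concave on $[a_n,y_n]$. Both endpoints maximize $\Psi$, so they coincide. All large atoms are therefore ends, and Step 4 gives (14). ∎

In particular, under (11) the optimal $X_1$ is not a PAM input, a discrete Gaussian, or a PAM input with an added Gaussian component.

## VI. Finite Alphabet Performance

Let $C_N$ be the supremum in (5) when $X_1$ takes at most $N$ values in each slot. The locations, the probabilities and the number of slots are unrestricted.

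**Theorem 8.** *Assume (11). There are $c,C>0$, depending on $(\mathsf S,\mathsf I)$, such that for all sufficiently large $N$,*
$$\exp(-e^{CN})\le C_{\rm sum}-C_N\le\exp(-e^{cN}).$$
*The same holds if $X_2$ is also limited to $N$ values in each slot.*

*Proof.* For achievability, take an optimal input and replace $X_1$ by $X_11_{\{|X_1|\le R\}}$ in each slot. This does not increase the power. By Theorem 7, the new $X_1$ takes $O(\ln R)$ values and $X_2$ takes a fixed finite number. By (15) and (3), each of $A,B,M$ changes by at most $e^{-cR^2}$. Choosing $R=e^{c'N}$ with $c'$ small gives the upper bound.

For the converse, $C_N\le\mu_1+\mu_2+\sup\mathcal L$, where the supremum is over pairs in which $X_1$ has at most $N$ values. It suffices to bound $\mathcal L^*-\mathcal L$ from below for such pairs.

We may assume that $\mathcal L\ge\mathcal L^*-1$. We may also replace $X_2$ by a maximizer for the given $X_1$. One exists because maximizing sequences have bounded energy and the entropies are weakly continuous. Lemma 6 then applies.

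Fix $\zeta\in(\sqrt\eta,1)$ and put $\lambda=(1+\zeta)/(1-\zeta)$. The $N+1$ intervals
$$\big((1-\zeta)v,\ (1+\zeta)v\big),\qquad v=v_0\lambda^i,\quad0\le i\le N,$$
are disjoint, so one of them contains no atom. At its center, $p_1(v)\le\epsilon:=k_1(\zeta v)$.

Since $\zeta^2\mathsf S/2>\mu$, we can choose $v_0$, independently of $N$ and of the pair, so that $\epsilon<1$ and the bracket in (13) is at least $1$. Then
$$\mathcal L^*-\mathcal L\ge k_1(\zeta v_0\lambda^N)\ge\exp(-e^{CN}).$$
Restricting $X_2$ can only increase the gap. ∎

## VII. Conclusion

For $\mathsf{INR}>\mathsf{SNR}$, sum-rate optimality on the symmetric G-IC-OR forces the non-oblivious user to send a discrete input whenever the other user is active. In the regime (11), that input has $\Theta(\ln R)$ mass points in $[-R,R]$, while the oblivious user's alphabet is finite. Finite constellations then never attain the sum-capacity, but they approach it doubly exponentially fast.

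We have not determined the integer $m$ in (14), an explicit value of $K$, or how the constants in Theorem 8 depend on the channel. It also remains open whether Theorems 7 and 8 extend to all of very strong interference.

## References

[1] A. Dytso, D. Tuninetti and N. Devroye, "On discrete alphabets for the two-user Gaussian interference channel with one receiver lacking knowledge of the interfering codebook," arXiv:1401.5536, 2014.

[2] A. Dytso, D. Tuninetti and N. Devroye, "On the two-user interference channel with lack of knowledge of the interference codebook at one receiver," *IEEE Trans. Inf. Theory*, 2015; arXiv:1405.1117.

[3] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

[4] O. Simeone, E. Erkip and S. Shamai, "On codebook information for interference relay channels with out-of-band relaying," *IEEE Trans. Inf. Theory*, 2011.

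[5] A. Dytso, D. Tuninetti and N. Devroye, "Interference as noise: Friend or foe?" *IEEE Trans. Inf. Theory*, 2016; arXiv:1506.02597.

[6] M. Qiu, Y.-C. Huang and J. Yuan, "Discrete signaling and treating interference as noise for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2021; arXiv:2006.00151.

[7] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[8] A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, 2012.

[9] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, 1971.

[10] A. Das, "Capacity-achieving distributions for non-Gaussian additive noise channels," *Proc. IEEE ISIT*, 2000.

[11] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," *IEEE Trans. Inf. Theory*, 2018; arXiv:1602.00878.

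[12] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Proc. Allerton Conf.*, 2010.

[13] Y. Ma, Y. Wu and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv preprint, 2024.

[14] A. Girish, S. Shamai and E. Telatar, "High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity," arXiv:2601.09864, 2026.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016; arXiv:1504.04419.

[16] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, 2012.

[17] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, 1981.

[18] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

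[19] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
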